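# SEPARATING COMMON JUMPS FROM SMOOTH WAVES IN MULTIPLE SEQUENCES: THE MINIMAX RATE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Copy number profiles and similar data are modelled as a step function plus a smooth wave, and the aim is to tell the two apart. We determine how accurately this can be done from $m$ aligned sequences of $n$ equispaced observations that share at most $J$ jumps of arbitrary sizes and spacings. For waves in a known Hölder ball of order $s>1$ and white Gaussian noise of known variance, the minimax error for either component is of exact order
$$\min\Big\{1,\frac{\Psi}{nm}\Big\}^{s/(2s+1)},\qquad \Psi=J^{2+1/s}\log n+\frac{J^3}{\log (eJ)}+J^{5/2}m^{1/2}+J^2m .$$
This rate is attained without knowing $J$. Consistent separation is possible exactly when $J=o(\min\{(nm\log n)^{1/3},n^{2/5}m^{1/5},n^{1/2}\})$, whatever the value of $s>1$. The rate persists under an unknown, bounded, Lipschitz noise covariance if $m\le J^{1-\delta}$ or $m\ge\delta J$ for a fixed $\delta>0$. When $m\le J$ and $\Psi\le nm$, it is also the minimax rate for testing, in white noise, whether any wave is present.

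**Key words and phrases:** Copy number variation, Empirical characteristic function, Genomic waves, Jump regression analysis, Minimax rate.

## 1. Introduction

Long sequences of measurements often combine abrupt changes with slow drift, and the two have different causes. In DNA copy number data the steps are gains and losses of genetic material, while the drift is a technical artefact known as a genomic wave (Olshen et al. (2004); Marioni et al. (2007)). The scientific target is therefore one component of the regression function. A related difficulty arises in geodesy, where undetected offsets contaminate estimated trends (Williams (2003)).

Jumps in a smooth curve have been studied by Eubank and Speckman (1994), Müller and Stadtmüller (1999) and Xia and Qiu (2015), among many others. Wu and Zhou (2019) allow a growing number of jumps that are sufficiently large and separated. Pein (2021) estimates both components by combining the fused Lasso with kernel smoothing.

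Much more is known when there is no wave. See Boysen et al. (2009) for one sequence. For multiple sequences, see Zhang et al. (2010), Chan and Walther (2015), Liu et al. (2021) and Pilliat et al. (2023).

Jia and Zhang (preprint) brought these lines together in the model
$$Y_k(i/n)=\alpha_k(i/n)+\beta_{k,0}+\sum_{j=1}^J\beta_{k,j}\mathbf 1(i>\tau_j)+\varepsilon_k(i/n),\qquad k\le m,\ i\le n, \tag{1.1}$$
in which every sequence has its own wave and the jump locations are shared. Their screening procedure consistently recovers a fixed set of jumps. They ask what happens when $m$ grows with $n$ fixed, and how the presence of waves can be tested formally.

Results on recovering individual jumps do not tell us whether the two components can be separated. A missed jump shifts the whole profile to its right, and many undetectable jumps can add up to a large error. To our knowledge, the minimax rate for the separate components of (1.1) with growing $J$ has not been determined. In this paper, for Gaussian noise and waves in a known Hölder ball of order $s>1$:

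(i) We find this rate up to constants, for all $m$ and $J$ and all large $n$, when the noise is white with known variance.

(ii) We deduce how many jumps can be tolerated. The limit rises from $(n\log n)^{1/3}$ for one sequence to $\sqrt n$ for $m\ge\sqrt n$ sequences, and further sequences do not raise it.

(iii) We obtain the same rate under unknown Lipschitz heteroscedasticity and cross-sectional correlation when $m\le J^{1-\delta}$ or $m\ge\delta J$. Between these ranges we lose at most a logarithmic factor.

(iv) We show that testing for waves in white noise is as hard as estimating them, when $m\le J$ and $\Psi\le nm$.

Our local step builds on the estimation of an empirical null (Efron (2004)). The use of characteristic functions there, for both estimators and lower bounds, is due to Jin and Cai (2007) and Cai and Jin (2010). Kotekal and Gao (2024) showed that the location of $q$ Gaussian observations, a small fixed fraction of which are shifted, has minimax error $(\log q)^{-1/2}$. Controlling large outliers and then reducing the dimension through second moments is an idea of Diakonikolas et al. (2025). We prove the versions we need. The main new ingredients are a multiscale clipping scheme, which adds up local estimates without logarithmic loss, and the least favourable priors.

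Section 2 states the results, Section 3 constructs the estimator, and Section 4 discusses what remains open. All proofs are in the Supplementary Material that follows.

## 2. Minimax rate

Write (1.1) in vector form,
$$Y_i=\mu_i+\varepsilon_i=\alpha(i/n)+g_i+\varepsilon_i\in\mathbb R^m,\qquad i=1,\dots,n. \tag{2.1}$$
A *jump* is an index $\tau$ with $g_{\tau+1}\ne g_\tau$. Fix $s>1$ and $L>0$, and put $d=\lceil s\rceil-1$ and $\kappa=s/(2s+1)$. Let $\mathcal H$ be the set of functions $f$ on $[0,1]$ such that
$$f(0)=0,\qquad \max_{0\le l\le d}\sup_x|f^{(l)}(x)|\le L,\qquad |f^{(d)}(x)-f^{(d)}(y)|\le L|x-y|^{s-d}.$$
The parameter space $\Theta_J$ consists of all $(\alpha,g)$ for which every $\alpha_k\in\mathcal H$ and $g$ has at most $J$ jumps. The errors $\varepsilon_1,\dots,\varepsilon_n$ are independent and satisfy one of two conditions.

**Condition A.** $\varepsilon_i\sim N(0,\sigma^2\mathrm{Id})$, with $\sigma>0$ known.

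**Condition B.** $\varepsilon_i\sim N(0,\Sigma(i/n))$, where $\Sigma(\cdot)$ is unknown, $\|\Sigma(x)\|_{\rm op}\le\sigma^2$ and $\|\Sigma(x)-\Sigma(y)\|_{\rm op}\le K|x-y|$, with $\sigma$ and $K$ known.

We write $|\cdot|$ for the Euclidean norm. For $a_1,\dots,a_n\in\mathbb R^m$ put
$$\|a\|_2^2=\frac1{nm}\sum_{i}|a_i|^2,\qquad \|a\|_\infty=\max_i\frac{|a_i|}{\sqrt m},$$
and identify $\alpha$ with its values at the design points. The constants $c$, $C$, $n_0$ and those implicit in $\lesssim$ and $\asymp$ depend only on $s,L,\sigma,K$, and on $\delta$ or $\epsilon$ where these appear. Define
$$\Psi=J^{2+1/s}\log n+\frac{J^3}{\log(eJ)}+J^{5/2}m^{1/2}+J^2m,\qquad \rho=\min\Big\{1,\frac{\Psi}{nm}\Big\}^{\kappa}. \tag{2.2}$$

**Theorem 1** (separation rate). *Assume Condition A, $n\ge n_0$, $m\ge1$ and $1\le J<n$.*

(a) *The minimax risks satisfy*
$$\inf_{\hat\alpha}\sup_{\Theta_J}\mathrm E\|\hat\alpha-\alpha\|_\infty\asymp\inf_{\hat\alpha}\sup_{\Theta_J}\mathrm E\|\hat\alpha-\alpha\|_2\asymp\inf_{\hat g}\sup_{\Theta_J}\mathrm E\|\hat g-g\|_2\asymp\rho .$$

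(b) *The upper bounds are attained by estimators that do not depend on $J$.*

(c) *If the jump locations are revealed, the three risks are still at least $c\min\{1,J^2/n\}^\kappa$.*

The first term of $\Psi$ matters only when $J$ is at most a power of $\log n$. For $J^{1-1/s}\ge\log n\,\log(eJ)$, there are three regimes:
$$\frac{\Psi}{nm}\asymp\begin{cases}J^3/(nm\log J),& m\le J/\log^2J,\\ J^{5/2}/(n\sqrt m),& J/\log^2J\le m\le J,\\ J^2/n,& m\ge J.\end{cases}$$
Thus pooling helps even though the sequences share nothing except their jump locations. By part (c), once $m\ge J$ it is as good, up to constants, as being told the locations. For fixed $n$, the risk does not vanish as $m\to\infty$.

**Corollary 1.** *Assume Condition A and let $n\to\infty$, with $m$ and $J$ depending on $n$. The risks in Theorem* 1(a) *tend to zero if and only if*
$$J=o\big(\min\{(nm\log n)^{1/3},\ n^{2/5}m^{1/5},\ n^{1/2}\}\big).$$

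In contrast, the sum $\mu$ can be estimated consistently whenever $J=o(n/\log n)$; see (S.4). A good fit to the data is therefore no guarantee of a correct decomposition.

**Theorem 2** (unknown covariance). *Assume Condition B, $n\ge n_0$ and $1\le J<n$, and take the suprema also over $\Sigma(\cdot)$. The three risks in Theorem* 1(a) *lie between $c\rho$ and $C\rho\{\log(eJ)\}^\kappa$. They are of order $\rho$ if $m\le J^{1-\delta}$ or $m\ge\delta J$, for a fixed $\delta\in(0,1)$.*

Next consider testing the piecewise-constant model within $\Theta_J$:
$$H_0:\alpha=0\qquad\text{versus}\qquad H_1:\|\alpha\|_2\ge\varrho .$$
The risk of a test is the sum of its two maximal error probabilities.

**Theorem 3** (testing for waves). *Assume Condition A, $m\le J$ and $\Psi\le nm$. Let $\epsilon\in(0,1)$ and $n\ge n_0$. If $\varrho\ge C\rho$, some test has risk at most $\epsilon$. If $\varrho\le c\rho$, every test has risk at least $1-\epsilon$.*

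## 3. Contrast and clipping algorithm

The estimator does not locate the jumps. It estimates increments of the wave over cells of several lengths, with longer cells tolerating more jumps, and then reconciles these estimates.

In this section Condition B holds, $n$ is large, $J=2^R$ and $\Psi\le nm$. In particular $J\le\sqrt n$. Fix $\gamma\in(2+1/s,3)$, and for $r=0,\dots,R$ put
$$J_r=2^{-r}J,\qquad \psi_r=2^{-\gamma r}\Psi+J_r^2\log n,\qquad w_r=\{\psi_r/(nm)\}^{\kappa}. \tag{3.1}$$
Let $h_r$ be the power of two in $(w_r^{1/s}/4,\,w_r^{1/s}/2]$. Then
$$\sum_{r=0}^R2^rw_r\lesssim\rho,\qquad nmh_rw_r^2\asymp\psi_r,\qquad nh_r\gtrsim J_r\sqrt n. \tag{3.2}$$
For the first relation, $\gamma\kappa>1>2\kappa$ bounds the sum by a multiple of $\rho+J\{\log n/(nm)\}^\kappa\le2\rho$. The second is immediate. The third follows from $h_r\gtrsim\{\psi_r/(nm)\}^{1/3}$ and $\psi_r\ge J_r^3m/J$.

The *cells of level $r$* are the integer intervals $(\lfloor jnh_r\rfloor,\lfloor(j+1)nh_r\rfloor]$, $0\le j<1/h_r$. The levels form nested partitions. A cell of level $r$ is *light* if it contains at most $J_r$ jumps, and *heavy* otherwise. Level $r$ has at most $2^r-1$ heavy cells.

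Fix $t\in\{1,\dots,n\}$. For a cell $I=(a,b]$ put
$$D_I=m^{-1/2}\{\alpha((b\wedge t)/n)-\alpha((a\wedge t)/n)\}.$$
Over any one level, these increments add up to the target $m^{-1/2}\alpha(t/n)$.

### 3.1 Local contrasts: the increment over one cell

**Lemma 1.** *Let $I$ be a cell of level $r$, and put $q=100J_r$ and $v_r=Cw_r^2J_r^3/\psi_r$. There are independent linear statistics $X_j\sim N(\theta_j,\Gamma_j)$, $j\le q$, of the data in $I$ such that*
$$\|\Gamma_j\|_{\rm op}\le v_r,\qquad\|\Gamma_j-\Gamma_{j'}\|_{\rm op}\le v_r|j-j'|/q .$$
*Each jump in $I$ spoils at most one index $j$. Every other index, called clean, satisfies $|\theta_j-D_I|\le Cw_r$. Under Condition A, each $\Gamma_j$ is a known multiple of* $\mathrm{Id}$.

A light cell therefore gives a location problem in which at most one percent of the means are shifted.

**Lemma 2.** *Let $X_j\sim N(\theta_j,v_j)$, $j\le q$, be independent and real, with $v_j\le v$ and $|v_j-v_{j'}|\le v|j-j'|/q$. Suppose that $|\theta_j-\theta|\le\eta$ for all but at most $q/100$ indices. For each $x\ge1$ there is an estimator $\hat\theta$, whose only tuning parameters are $(v,\eta,x)$, such that with probability at least $1-e^{-x}$,*
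$$|\hat\theta-\theta|\le C\eta+C\{v/\log(1+q/x)\}^{1/2}.$$

### 3.2 Clipping procedure: assembling the increments

Fix a unit vector $u\in\mathbb R^m$, and suppose that every cell has an estimate $\hat D_I$ of $u^TD_I$. Given a constant $C_1$, call a cell of level $r$ *bad* if $|\hat D_I-u^TD_I|>C_1w_r$. The procedure is as follows.

(i) On each cell of level $R$, fit a polynomial of degree $d$ to $m^{-1/2}u^TY_i$ by least squares. Call the fit $\hat F(i)$, using the first cell for $i=0$.

(ii) Append a level $R+1$ with the same cells as level $R$. On it, set $T_I=\hat F(b\wedge t)-\hat F(a\wedge t)$.

(iii) For $r=R,\dots,0$ and each cell $I$ of level $r$, add up $T_{I'}$ over the children $I'$ of $I$. Let $T_I$ be the point of $[\hat D_I-C_2w_r,\hat D_I+C_2w_r]$ nearest to this sum.

(iv) Output the sum $T_u$ of the values $T_I$ over level $0$.

**Lemma 3.** *If $C_2$ is large enough, the following holds on an event of probability at least $1-n^{-4}e^{-3m}$. Whenever each level $r\le R$ has at most $5(2^r-1)$ bad cells,*
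$$|T_u-m^{-1/2}u^T\alpha(t/n)|\le C\rho .$$

### 3.3 Extension to multiple sequences

We run the procedure over a net of directions. Because level $r$ tolerates about $2^r$ failures, the cost of the union bound is shared among that many cells. Let $\Pi_V$ denote orthogonal projection onto $V$, and put
$$\Omega(k,x)=k^3/\log(1+k/x).$$

**Proposition 1.** *Let $V\subset\mathbb R^m$ be a fixed subspace of dimension $m'\ge1$, with $\Omega(J,m')\lesssim\Psi$. Then $m^{-1/2}\Pi_V\alpha(t/n)$ can be estimated within $C\rho$, with probability at least $1-n^{-3}$.*

Usually we can take $V=\mathbb R^m$. When $m$ is slightly below $J$, we first find a small subspace outside which averaging the contrasts is accurate enough.

**Proposition 2.** *Assume Condition A, $m\le J$ and $\log n\le J^{1-1/s}$. Then a randomized estimator is within $C\rho$ of $m^{-1/2}\alpha(t/n)$, with probability at least $1-Cn^{-3}$.*

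## 4. Discussion

Theorem 1 gives the cost of separating jumps from waves in model (1.1), with no condition on the sizes or spacings of the jumps. This cost can be far larger than that of fitting the regression function, and pooling reduces it only as far as the rate for known locations.

Several questions remain. First, our estimator uses $s$ and $L$, and its running time is exponential in $m$. It establishes the statistical limit and is not proposed as a practical method for many sequences.

Secondly, under Condition B a logarithmic gap remains when $J^{1-o(1)}\le m=o(J)$.

Finally, Theorem 3 does not cover $m>J$. It also measures alternatives by the size of the wave. Measuring them by the distance from $\mu$ to the step functions is a different problem.

## Supplementary Material

### S1. Proof of Lemma 1

Let $I=(a,b]$, $N=b-a$ and $p=\lfloor N/(2dq)\rfloor$. By (3.2), $p\ge1$, and so $p\ge N/(4dq)$. For $0\le l<d$ and $1\le j\le q$ put
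$$z_{lj}=\frac{2p(lq+j-1)}N,\qquad Z_{lj}=\frac{N}{p^2\sqrt m}\sum_{i=1}^p\big(Y_{a+Nz_{lj}+p+i}-Y_{a+Nz_{lj}+i}\big).$$
These statistics use disjoint blocks of $2p$ observations. Call $j$ clean if $g$ is constant on each of its $d$ blocks.

Let $f(z)=m^{-1/2}\alpha((a+Nz)/n)$. For clean $j$ we have $\mathrm EZ_{lj}=(Af')(z_{lj})$, where $(AP)(z)=\int P(z+y)\,\pi(dy)$ and $\pi$ is a probability measure on $[0,2p/N]$ not depending on $l$ or $j$. On polynomials of degree less than $d$, the operator $A-\mathrm{Id}$ is bounded and lowers the degree. Hence $A^{-1}$ exists there and has norm at most $C$.

Let $\Lambda_{lj}$, $0\le l<d$, be the Lagrange basis for the nodes $z_{0j},\dots,z_{d-1,j}$, whose spacing is at least $1/(2d)$. With $z^*=(b\wedge t-a\wedge t)/N$, define
$$c_{lj}=\int_0^{z^*}(A^{-1}\Lambda_{lj})(z)\,dz,\qquad X_j=\sum_lc_{lj}Z_{lj}.$$
Then $|c_{lj}|\le C$. Also $|c_{lj}-c_{lj'}|\le C|j-j'|/q$, because $\Lambda_{lj'}$ is a translate of $\Lambda_{lj}$ by at most $|j-j'|/q$.

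For every polynomial $P$ of degree less than $d$, we have $\sum_lc_{lj}(AP)(z_{lj})=\int_0^{z^*}P$. By Taylor's theorem, $f'$ is uniformly within $C(N/n)^s\le Cw_r$ of a vector of such polynomials. Since $D_I=\int_0^{z^*}f'$, the bias bound follows.

The covariance of $Z_{lj}$ is $N^2p^{-4}m^{-1}$ times a sum of $2p$ consecutive values of $\Sigma$. By (3.2), its norm is at most $Cq^3/(Nm)\lesssim w_r^2J_r^3/\psi_r$. Replacing $j$ by $j'$ shifts the arguments of $\Sigma$ by at most $|j-j'|/q$. Together with the bounds on $c_{lj}$, this proves the claims about $\Gamma_j$. ∎

### S2. Proof of Lemma 2

Let $\tilde\theta$ be the sample median. If $|\tilde\theta-\theta|>\eta+z\sqrt v$, then $|X_j-\theta_j|>z\sqrt v$ for at least $q/4$ indices. For $z^2=8(1+2x/q)$, this has probability at most $2^qe^{-z^2q/8}\le e^{-2x}$. The lemma follows when $q\le C_0x$, for any fixed $C_0$.

Now let $q>C_0x$ with $C_0$ large. Then $|\tilde\theta-\theta|\le B:=\eta+4\sqrt v$ with probability at least $1-e^{-2x}$. Put $\ell=\lfloor\sqrt{q/x}\rfloor$, and form $M=\lfloor q/\ell\rfloor\ge2x$ disjoint groups of $\ell$ consecutive indices. Let
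$$U=\min\big\{(\log\ell/(4v))^{1/2},\,1/(10\eta)\big\}.$$
We use the frequencies $U,U/2,\dots$, down to the first that is at most $1/(2B)$. There are at most $C\log\ell$ of them.

Within a group, let $\hat\varphi(\omega)=\ell^{-1}\sum e^{\mathrm i\omega X_j}$, let $v_*$ be the smallest variance, and put
$$G(\omega)=e^{-\mathrm i\omega\theta+\omega^2v_*/2}\hat\varphi(\omega).$$
At each frequency used, $\omega\eta\le0.1$ and $\omega^2(v_j-v_*)/2\le\log\ell/(8\ell)\le0.1$. If at most one tenth of the indices in the group are exceptional, it follows that $|\mathrm EG(\omega)-1|\le0.4$. Moreover $\mathrm{var}\,G(\omega)\le\ell^{-3/4}$.

Say that a group *succeeds* if $|G(\omega)-1|\le1/2$ at all the frequencies. By Chebyshev's inequality, a group of the kind just described fails with probability at most $C\ell^{-3/4}\log\ell\le(2e)^{-4}$. At most $M/5$ groups are not of this kind. The probability that $M/4$ or more of the remaining groups fail is at most $2^M(2e)^{-M}\le e^{-2x}$.

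Let the estimate from a group be any $\vartheta\in[\tilde\theta-B,\tilde\theta+B]$ such that $|\arg\{e^{-\mathrm i\omega\vartheta}\hat\varphi(\omega)\}|\le\pi/6$ at all the frequencies. If there is none, take $\tilde\theta$.

Suppose that $|\tilde\theta-\theta|\le B$ and that the group succeeds. Then $\theta$ meets these constraints, so
$$\omega(\vartheta-\theta)\in[-\pi/3,\pi/3]+2\pi\mathbb Z$$
at every frequency. At the lowest one, $\omega|\vartheta-\theta|\le1<\pi/3$. Doubling the frequency repeatedly gives $U|\vartheta-\theta|\le\pi/3$.

Let $\hat\theta$ be the median of the group estimates. With probability at least $1-2e^{-2x}\ge1-e^{-x}$, more than half of them are within $\pi/(3U)$ of $\theta$. Since $\log\ell\asymp\log(1+q/x)$, the lemma follows. ∎

### S3. Proof of Lemma 3

Put $x_r(m')=5\log n+3m'2^{-r}$. If the cells of level $r$ fail independently, each with probability at most $e^{-x_r(m')}$, then
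$$\mathrm P(\text{at least }2^r\text{ cells fail})\le\big(ne^{-x_r(m')}\big)^{2^r}\le n^{-4}e^{-3m'}. \tag{S.1}$$

Let $\zeta(i)$ be the error that the fit in step (i) would make in estimating $m^{-1/2}u^T\alpha(i/n)$ if it were applied to $Y-g$. The least squares weights are $O(1/(nh_R))$ and reproduce polynomials of degree $d$. So $\zeta(i)$ is Gaussian, with mean $O(w_R)$ and variance $O(w_R^2/\psi_R)$.

Call a cell of level $R$ *noisy* if $|\zeta(i)|>C'w_R$ at some point where its fit is used. We have $\psi_R\ge\log n+m/J\gtrsim x_R(m)$. For large $C'$, a cell is therefore noisy with probability at most $e^{-x_R(m)}$. By (S.1), fewer than $J$ cells are noisy on an event of the stated probability. We work on that event.

Define
$$F(i)=m^{-1/2}u^T\alpha(i/n)+\zeta(i)\mathbf 1\{|\zeta(i)|\le C'w_R\},\qquad D^\circ_I=F(b\wedge t)-F(a\wedge t).$$
The quantities $D_I^\circ$ are additive over children, and $|D_I^\circ-u^TD_I|\le2C'w_R$.

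At level $R+1$ we have $T_I=D_I^\circ$ unless $I$ or its left neighbour is noisy, or $g$ is not constant on their union. Call these exceptional cells bad. There are at most $4J$ of them.

Take $C_2\ge C_1+2C'$ and let $e_I=|T_I-D_I^\circ|$. If a cell of level $r\le R$ is not bad, its clipping interval contains $D_I^\circ$. Hence
$$e_I\le\min\Big\{2C_2w_r,\ \sum_{I'\text{ child of }I}e_{I'}\Big\}.$$
No cell of level $0$ is bad. Starting there, use the first bound at a cell that has a bad child. At any other cell, use the second bound and descend. The descent never enters a bad cell, and $e_I=0$ at any cell of level $R+1$ that it reaches. Thus
$$|T_u-F(t)+F(0)|\le\sum_{r=0}^R2C_2w_r\,\#\{\text{bad cells of level }r+1\}\le20C_2\sum_{r=0}^R2^rw_r .$$
Since $F(t)-F(0)$ is within $2C'w_R$ of the target, (3.2) completes the proof. ∎

### S4. Proof of Proposition 1

The function $\Omega(k,x)$ increases in $x$. It satisfies $\Omega(k,bx)\le b\,\Omega(k,x)$ for $b\ge1$, and $\Omega(k,x)\le k^3+k^2x$.

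First, $\Omega(J,\log n)\lesssim\Psi$. Indeed, it is $O(J^3/\log(eJ))$ if $\log n\le J^{1-1/s}$, and at most $2J^{2+1/s}\log n$ otherwise.

Next, $\Omega(J_r,\log n)\le2J_r^2\log n$ if $J_r\le\log n$. Otherwise $\log(1+J/\log n)\le(1+r)\log(1+J_r/\log n)$, and so
$$\Omega(J_r,\log n)\le(1+r)2^{-3r}\Omega(J,\log n).$$
Finally, $\Omega(J_r,m'2^{-r})=2^{-3r}\Omega(J,m')$. As $\gamma<3$, these bounds give $\Omega(J_r,x_r(m'))\lesssim\psi_r$.

For a unit vector $u\in V$, obtain $\hat D_I$ by applying Lemma 2 to the $u^TX_j$ with $x=x_r(m')$. In a light cell, with probability at least $1-e^{-x}$, its error is at most
$$Cw_r\big[1+\{\Omega(J_r,x)/\psi_r\}^{1/2}\big]\le C_1w_r .$$
Cells of one level use disjoint data. By (S.1), and counting the heavy cells, level $r$ has at most $2(2^r-1)$ bad cells except with probability $n^{-4}e^{-3m'}$. So the conclusion of Lemma 3 holds except with probability $(R+2)n^{-4}e^{-3m'}$.

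Take a $1/2$-net of the unit sphere of $V$ with at most $5^{m'}$ points. With probability at least $1-n^{-3}$, the conclusion holds for every $u$ in the net. Any $y\in V$ minimizing $\max_u|T_u-u^Ty|$ over the net is then within $4C\rho$ of the target. ∎

### S5. Proof of Proposition 2

Since $\sigma$ is known, adding suitable auxiliary Gaussian noise produces three independent copies of the data, each with noise variance $3\sigma^2$. Form the contrasts of Lemma 1 in each copy. Add further independent noise so that every contrast at level $r$ has covariance $v_r\mathrm{Id}$.

At level $r$, measure $X_j$, $\theta_j$ and $D_I$ in units of $\sqrt{v_r}$. Both the required accuracy and the bound on the bias of a clean index are then of order $\sqrt{\lambda_r}$, where
$$\lambda_r=\psi_r/J_r^3\ge2^{(3-\gamma)r}\big\{1/\log(eJ)+\sqrt{m/J}\big\}.$$

If $\lambda_r\ge1$, then $m\le J$ gives $\Omega(J_r,x_r(m))\lesssim J_r^3+J_r^2\log n\lesssim\psi_r$. At such levels, the local estimator of Section S4 works with $m'=m$.

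Call the remaining levels *coarse*. They satisfy $2^r\le\{\log(eJ)\}^C$. As $\log n\le J^{1-1/s}$, they also satisfy
$$(m+2^r\log n)/J\lesssim\lambda_r^2\le\lambda_r. \tag{S.2}$$

*Step 1: removing large shifts, using the first copy.* Put $B=\sqrt{m\log n}+\log n\le2J^{1-1/(2s)}$. By Gaussian and chi-squared tail bounds, with probability at least $1-n^{-3}$,
$$\big||X_j-X_{j'}|^2-2m-|\theta_j-\theta_{j'}|^2\big|\le\tfrac12|\theta_j-\theta_{j'}|^2+CB$$
for all $j\ne j'$ in all coarse cells.

Let $S_I$ be the set of $j$ such that $|X_j-X_{j'}|^2\le2m+C'B$ for more than $q/2$ indices $j'\ne j$. If this set has fewer than $q/2$ elements, let $S_I$ consist of all indices. Take $C'$ large. In a light cell, $S_I$ then contains all clean indices. Each $j\in S_I$ also has a clean partner $j'$, and so $|\theta_j-D_I|^2\le CB$. We condition on a first copy with these properties.

*Step 2: finding the difficult directions, using the second copy.* Let bars denote averages over $S_I$, and put
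$$M_I=\frac1q\sum_{j\in S_I}(\theta_j-\bar\theta)(\theta_j-\bar\theta)^T,\qquad \hat M_I=\frac1q\Big\{\sum_{j\in S_I}(X_j-\bar X)(X_j-\bar X)^T-(|S_I|-1)\mathrm{Id}\Big\}.$$
For a set $\mathcal A$ of $2^r$ cells of level $r$, let $M_{\mathcal A}$ and $\hat M_{\mathcal A}$ be the averages of these matrices. An orthogonal transformation within each cell gives
$$100J\,\hat M_{\mathcal A}=(H+G)^T(H+G)-N'\mathrm{Id},\qquad H^TH=100J\,M_{\mathcal A},$$
where $H$ is fixed, $G$ is an $N'\times m$ standard Gaussian matrix, and $N'\le100J$.

For any such matrix $G$, with probability at least $1-2e^{-x}$,
$$\|G^TG-N'\mathrm{Id}\|_{\rm op}\le C\{\sqrt{N'(m+x)}+m+x\};$$
see Vershynin (2018, Theorem 4.6.1). Let $\Pi$ project onto the column space of $H$, which has dimension at most $m$. The same bound gives $\|\Pi G\|_{\rm op}^2\le C(m+x)$. For every unit vector $u$,
$$2|u^TH^TGu|\le\tfrac12|Hu|^2+2\|\Pi G\|_{\rm op}^2 .$$
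Take $x=5\cdot2^r\log n$ and a union bound over the at most $n^{2^r}$ sets $\mathcal A$. By (S.2), with probability at least $1-Cn^{-3}$,
$$|u^T(\hat M_{\mathcal A}-M_{\mathcal A})u|\le\tfrac12u^TM_{\mathcal A}u+C\lambda_r \tag{S.3}$$
for all coarse $r$, all $\mathcal A$ and all unit $u$. We condition on a second copy with this property.

Let $C_3$ be a large constant. Call a unit vector $u$ *rough* if, at some coarse level $r$, at least $2^{r+1}-1$ cells have $u^T\hat M_Iu>C_3\lambda_r$. Let $V$ be the span of a maximal orthonormal family of rough vectors.

To bound $\dim V$, let $Q_r$ be the sum of $q^{-1}(\theta_j-D_I)(\theta_j-D_I)^T$ over all light cells $I$ of level $r$ and all $j\in S_I$ that are not clean. There are at most $J$ terms, so $\mathrm{tr}\,Q_r\le C2^rB$.

Suppose that $u$ is rough at level $r$. At least $2^r$ of the cells involved are light. By (S.3), one of them has $u^TM_Iu\ge C_3\lambda_r/2$. Now
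$$u^TM_Iu\le q^{-1}\sum_{j\in S_I}\{u^T(\theta_j-D_I)\}^2,$$
and the clean indices contribute at most $C\lambda_r$. Hence $u^TQ_ru\ge\lambda_r$. Summing over the orthonormal family gives
$$\dim V\le\sum_{r\text{ coarse}}\mathrm{tr}\,Q_r/\lambda_r\lesssim B\{\log(eJ)\}^C\lesssim J^{1-1/(4s)}.$$

*Step 3: estimation, using the third copy.* If $V\ne\{0\}$, then $\Omega(J,\dim V)\lesssim J^3/\log(eJ)$. Proposition 1 therefore handles the component in $V$.

A unit vector $u\perp V$ is not rough, by maximality. So at a coarse level, at most $2(2^r-1)$ cells have $u^T\hat M_Iu>C_3\lambda_r$. For a large constant $C_4$, at most $3(2^r-1)$ cells then have $u^TM_Iu>C_4\lambda_r$. Otherwise $2^r$ of these cells would have $u^T\hat M_Iu\le C_3\lambda_r$, contradicting (S.3).

In every other light cell, some clean $j$ has $\{u^T(\theta_j-\bar\theta)\}^2\le2C_4\lambda_r$. Hence $|u^T(\bar\theta-D_I)|\lesssim\sqrt{\lambda_r}$.

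At coarse levels take $\hat D_I=u^T\bar X$. Its noise is Gaussian with variance at most $2/q$, and is independent across the cells of a level. By (S.2), $x_r(m)/q\lesssim\lambda_r$. So the noise exceeds $C\sqrt{\lambda_r}$ in absolute value with probability at most $e^{-x_r(m)}$.

Adding the heavy cells and using (S.1), each level has at most $5(2^r-1)$ bad cells, except with probability $n^{-4}e^{-3m}$. Lemma 3 and the net argument of Section S4, applied to $V^\perp$, estimate the remaining component within $C\rho$. ∎

### S6. Upper bounds in Theorems 1–3

*The wave.* Rounding $J$ up to a power of two changes $\Psi$ by a bounded factor. If $\Psi>nm$, take $\hat\alpha=0$. Otherwise, the condition $\Omega(J,m)\lesssim\Psi$ holds in each of the following cases:

- $m\le J^{1-\delta}$;
- $m\ge\delta J$;
- $\log n\ge J^{1-1/s}$.

In these cases Proposition 1 applies with $V=\mathbb R^m$. Under Condition A, use it when $m\ge J$ or $\log n\ge J^{1-1/s}$, and use Proposition 2 otherwise.

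A union bound over $t$ gives $\|\hat\alpha-\alpha\|_\infty\le C\rho$ with probability at least $1-Cn^{-2}$. Truncate all entries of $\hat\alpha$ to $[-L,L]$. Since $\rho\ge n^{-1/2}$, the risk is $O(\rho)$. Averaging over the auxiliary noise removes the randomization, because the loss is convex.

For general $m$ under Condition B, we have $\Omega(J,m)\le J^3+J^2m\le\Psi\log(eJ)$. The construction behind Proposition 1 remains valid when $\Psi$ is replaced throughout by a larger number. Using $\Psi\log(eJ)$ gives the general bound in Theorem 2.

*Unknown $J$.* We use the method of Lepski (1990). For each dyadic $J'<2n$, form the $\|\cdot\|_\infty$-ball of radius $C\rho(J')$ around the estimator tuned to $J'$. Find the smallest $J'$ such that the balls with index at least $J'$ have a common point. Output such a point, truncated as above.

With probability at least $1-C/n$, all balls with $J'\ge J$ contain $\alpha$. The output then lies in the first of these balls, so its error is $O(\rho)$.

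*The step function.* We estimate $\mu$ by penalized least squares, as in Birgé and Massart (2001). Put $K_n=\lceil n^{1/(2s+1)}\rceil$. Let $\mathcal L_S$ be the space of sums of a step function with jumps in $S$ and a piecewise polynomial of degree $d$ on $K_n$ equal pieces, both $\mathbb R^m$-valued. Let $p(j)=\min\{j(m+\log n),nm\}$. Define $(\hat\mu,\hat S)$ to minimize $|Y-f|^2+C_0\,p(|S|)$ over $S$ and $f\in\mathcal L_S$.

Let $S^*$ be the true jump set. Some $f^*\in\mathcal L_{S^*}$ has $|f^*-\mu|^2\lesssim nmK_n^{-2s}$. Comparing $\hat\mu$ with $f^*$ gives
$$\tfrac12|\hat\mu-f^*|^2\le4|f^*-\mu|^2+4|\Pi_{\mathcal L_{\hat S\cup S^*}}\varepsilon|^2+C_0\{p(|S^*|)-p(|\hat S|)\}.$$
Gaussian concentration, a union bound with weights $n^{-2|S|}$, and $|\Pi_{\mathcal L_S}\varepsilon|\le|\varepsilon|$ show that
$$|\Pi_{\mathcal L_S}\varepsilon|^2\le C\{p(|S|)+mK_n+\xi\}\quad\text{for all }S,$$
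where $\xi\ge0$ and $\mathrm E\xi\le C$. As $p$ is increasing and subadditive, a large $C_0$ yields
$$\mathrm E\|\hat\mu-\mu\|_2^2\lesssim n^{-2\kappa}+\min\Big\{1,\frac{J(m+\log n)}{nm}\Big\}\lesssim\rho^2. \tag{S.4}$$
So $\hat g=\hat\mu-\hat\alpha$ has the required risk.

*Testing.* Reject $H_0$ when $\|\hat\alpha\|_2>\varrho/2$. By Markov's inequality, the risk is at most $C\rho/\varrho$. ∎

### S7. Lower bounds in Theorems 1–3

Condition A is a special case of Condition B, so we assume it. If $\Psi>nm$, decrease $J$ until $cnm\le\Psi\le nm$, which is possible for large $n$. We may thus assume $\Psi\le nm$.

Let $\Delta(a)$ be the mean of $a_i$ over $i>2n/3$ minus its mean over $i\le n/3$. Then $m^{-1/2}|\Delta(a)|\le C\|a\|_2$. In all our constructions $\mu$ vanishes on the outer thirds, so $\Delta(g)=-\Delta(\alpha)$. It suffices to bound from below the risk of estimating $m^{-1/2}\Delta(\alpha)$.

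There are four cases, according to which term of $\Psi$ is largest. In Cases 1–3 we give two priors, one with $\alpha=0$ and one with $m^{-1/2}|\Delta(\alpha)|\gtrsim c_0\rho$. Their mixtures are arbitrarily close in total variation when $c_0$ is small and $n$ is large. This proves the bounds for both testing and estimation (Tsybakov (2009, Chapter 2)). If $m\le J$, one of these three cases applies, which gives Theorem 3. Constants $C$ below do not depend on $c_0$.

When a prior is compared with $\mu=0$, we use the identity
$$1+\chi^2=\mathrm E\exp(\langle\mu,\mu'\rangle/\sigma^2), \tag{S.5}$$
where $\mu$ and $\mu'$ are independent draws from the prior.

Fix a $C^\infty$ function $\Phi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and increases strictly in between. A *ramp* of width $h\le1$ and height $A$ is a function $A\Phi((x-x_0)/h)$ with $x_0\ge0$. It lies in $\mathcal H$ if $A\le ch^s$. So does a sum of such ramps with disjoint transition intervals and total height at most $L$.

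**Case 1: $\Psi\le4J^{2+1/s}\log n$.** Comparison with the other terms of $\Psi$ shows that $J$ and $m$ are at most $(\log n)^C$. Put $h=\{\log n/(nm)\}^{1/(2s+1)}$ and $A=c_0h^s$. Split the middle third into $J$ segments, each containing $M\ge n^{1/(2s+2)}$ disjoint slots of $\lfloor nh\rfloor$ points.

Choose one slot from each segment, uniformly and independently. In every sequence, let $\alpha$ rise by a ramp of height $A$ over each chosen slot, and let $g$ drop by $A$ at the end of that slot. Then $m^{-1/2}|\Delta(\alpha)|=JA\gtrsim c_0\rho$.

The mean $\mu$ vanishes outside the chosen slots. Its squared norm on each is at most $nmhA^2=c_0^2\log n$. By (S.5), for small $c_0$,
$$1+\chi^2\le\big(1+n^{c_0^2/\sigma^2}/M\big)^J\to1.$$

*A single ramp for Cases 2–4.* Let $Q=\lfloor J/2\rfloor$ in Case 2, where $J$ will be large, and $Q=J$ otherwise. Put
$$N=\lfloor n\rho^{1/s}/(4Q)\rfloor,\qquad a_b=\lceil n/3\rceil+bN,\qquad A=c_0\rho,\qquad f_i=A\Phi\Big(\frac{i-a_0}{QN}\Big).$$
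Here $N$ is large, since $n\rho^{1/s}\ge n(J^2/n)^{1/3}\ge J\sqrt n$. The ramp $f$ lies in $\mathcal H$. It rises by at most $CA/J$ on each block $(a_b,a_{b+1}]$, $0\le b<Q$. Moreover,
$$\mathcal E:=N(A/J)^2\le Cc_0^2\,\Psi/(mJ^3). \tag{S.6}$$

**Case 2: $\Psi\le4J^3/\log(eJ)$.** Here $J^{1-1/s}\ge(\log n)/4$, so $J\to\infty$ with $n$. Give all sequences the same mean. By sufficiency, we then observe one sequence with noise variance $\sigma^2/m$. Put
$$v=\sigma^2/(mN),\qquad U=4\sqrt{\log J/v},\qquad z_i=f_i-f_{i-1}.$$
Then $z_i\ge0$ and $\sum z_i=A$. By (S.6), $AU\le Cc_0J$.

Let $W$ be a real Schwartz function whose Fourier transform equals $1$ on $[-1,1]$, and let $W_U(x)=UW(Ux)$. The function $p_i(x)=W_U(x-z_i)-W_U(x)$ has integral zero. Its positive and negative parts therefore have a common mass $b_i\le Cz_iU$. With $\delta_z$ the point mass at $z$, define the probability measures
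$$F_i^0=\frac{\delta_0+p_i^+}{1+b_i},\qquad F_i^1=\frac{\delta_{z_i}+p_i^-}{1+b_i}.$$

Under prior $\nu\in\{0,1\}$, draw independent $\xi_i\sim F_i^\nu$ for $a_0<i\le a_Q$. Set $\mu_i=\sum_{a_b<i'\le i}\xi_{i'}$ on block $b$, and $\mu_i=0$ outside the blocks. Let $\alpha=\nu f$ and $g=\mu-\alpha$.

Apart from the $Q$ block ends, $g$ jumps only where $\xi_i\ne\nu z_i$. The expected number of such indices is at most $\sum b_i\le Cc_0J$. By Markov's inequality, $g$ has more than $J$ jumps with probability at most $Cc_0$. Conditioning the priors on $\Theta_J$ therefore changes the mixtures by at most $Cc_0$ in total variation.

To compare the unconditioned mixtures, replace the laws of the $\xi_i$ one at a time. Given the other variables, $\xi_i$ shifts at most $N$ observations. It is thus seen through Gaussian noise of variance at least $v$. Let $\varphi_v$ be the $N(0,v)$ density, and let $H=\varphi_v-W_U*\varphi_v$. Then
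$$(1+b_i)(F_i^1-F_i^0)*\varphi_v=H(\cdot-z_i)-H .$$
The total variation distance between the mixtures is hence at most $\sum z_i\|H'\|_{L^1}=A\|H'\|_{L^1}$.

Rescale to $v=1$, so that $U$ becomes $U'=4\sqrt{\log J}$. The Fourier transform of $H'$ is then, up to sign,
$$\mathrm i\omega e^{-\omega^2/2}\{1-\hat W(\omega/U')\}.$$
It vanishes on $[-U',U']$. So both it and its derivative have $L^2$ norm at most $Ce^{-U'^2/4}=CJ^{-4}$. By the Cauchy–Schwarz inequality and Plancherel's theorem, $\|H'\|_{L^1}$ obeys the same bound. Undoing the scaling, the distance is at most $CAv^{-1/2}J^{-4}\le CJ^{-3}\to0$.

**Case 3: $\Psi\le4J^{5/2}m^{1/2}$.** In each block, independently draw an index $U_b$ with
$$\mathrm P(U_b\le i)=\frac{f_i-f_{a_b}}{f_{a_{b+1}}-f_{a_b}},\qquad a_b<i\le a_{b+1}.$$
Put
$$\tilde f_i=\sum_b(f_{a_{b+1}}-f_{a_b})\mathbf 1(i\ge U_b),\qquad S=f-\tilde f .$$
The staircase $\tilde f$ has $J$ jumps, and $S$ vanishes outside the blocks. The restrictions $S^{(b)}$ of $S$ to the blocks are independent and centred, with $|S^{(b)}|^2\le C\mathcal E$.

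Draw $\omega$ uniformly from $\{-1,1\}^m$, and let $\alpha=f\omega$ and $g=-\tilde f\omega$. Then $m^{-1/2}|\Delta(\alpha)|=A$. Apply (S.5), then Hoeffding's lemma in each block, and then the sub-Gaussianity of $\langle\omega,\omega'\rangle$:
$$1+\chi^2=\mathrm E\exp\Big\{\frac{\langle\omega,\omega'\rangle}{\sigma^2}\sum_b\langle S^{(b)},S'^{(b)}\rangle\Big\}\le\mathrm E\exp\{CJ\mathcal E^2\langle\omega,\omega'\rangle^2\}\le(1-2CJ\mathcal E^2m)^{-1/2}.$$
By (S.6), $J\mathcal E^2m\le Cc_0^4$. So $\chi^2$ is arbitrarily small for small $c_0$.

**Case 4: $\Psi\le4J^2m$.** Use the prior of Case 3 with the fixed choice $U_b=a_{b+1}$. Now $|S|^2\le CJ\mathcal E\le Cc_0^2$. For small $c_0$, every estimator of a sign $\omega_k$ therefore errs with probability at least $1/4$.

Given an estimator $\hat\Delta$ of $\Delta(\alpha)=A\omega$, let $P\in[0,1]$ be the proportion of its coordinates with the wrong sign. As in Assouad's lemma,
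$$m^{-1/2}\,\mathrm E|\hat\Delta-A\omega|\ge A\,\mathrm E\sqrt P\ge A\,\mathrm EP\ge A/4 .$$

The jump locations in this case are fixed. Repeating the construction with $J^2m$ in place of $\Psi$ proves Theorem 1(c). ∎

### S8. Proof of Corollary 1

We have $\rho\to0$ if and only if all four terms of $\Psi$ are $o(nm)$. For the last three terms together, this is equivalent to the stated condition. The first term is either at most the second, or at most $(\log n)^C=o(nm)$. ∎

## References

Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* **3**, 203–268.

Boysen, L., Kempe, A., Liebscher, V., Munk, A. and Wittich, O. (2009). Consistencies and rates of convergence of jump-penalized least squares estimators. *Ann. Statist.* **37**, 157–183.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* **38**, 100–145.

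Chan, H. P. and Walther, G. (2015). Optimal detection of multi-sample aligned sparse signals. *Ann. Statist.* **43**, 1865–1895.

Diakonikolas, I., Iakovidis, G., Kane, D. M. and Pittas, T. (2025). Efficient multivariate robust mean estimation under mean-shift contamination. arXiv:2502.14772.

Efron, B. (2004). Large-scale simultaneous hypothesis testing: The choice of a null hypothesis. *J. Amer. Statist. Assoc.* **99**, 96–104.

Eubank, R. L. and Speckman, P. (1994). Nonparametric estimation of functions with jump discontinuities. *Lecture Notes-Monograph Series* **23**, 130–144.

Jia, S. and Zhang, C. (preprint). Simultaneous jump detection for multiple sequences via screening and multiple testing. *Statist. Sinica*, doi:10.5705/ss.202023.0216.

Jin, J. and Cai, T. T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. *J. Amer. Statist. Assoc.* **102**, 495–506.

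Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454–466.

Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.* **49**, 1081–1112.

Marioni, J. C., Thorne, N. P., Valsesia, A. et al. (2007). Breaking the waves: Improved detection of copy number variation from microarray-based comparative genomic hybridization. *Genome Biology* **8**, R228.

Müller, H. G. and Stadtmüller, U. (1999). Discontinuous versus smooth regression. *Ann. Statist.* **27**, 299–337.

Olshen, A., Venkatraman, E., Lucito, R. and Wigler, M. (2004). Circular binary segmentation for the analysis of array-based DNA copy number data. *Biostatistics* **5**, 557–572.

Pein, F. (2021). Change-point regression with a smooth additive disturbance. arXiv:2112.03878.

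Pilliat, E., Carpentier, A. and Verzelen, N. (2023). Optimal multiple change-point detection for high-dimensional data. *Electron. J. Stat.* **17**, 1240–1315.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press, Cambridge.

Williams, S. D. P. (2003). Offsets in Global Positioning System time series. *J. Geophys. Res.* **108**(B6), 2310.

Wu, W. and Zhou, Z. (2019). Multiscale jump testing and estimation under complex temporal dynamics. arXiv:1909.06307.

Xia, Z. and Qiu, P. (2015). Jump information criterion for statistical inference in estimating discontinuous curves. *Biometrika* **102**, 397–408.

Zhang, N. R., Siegmund, D. O., Ji, H. and Li, J. Z. (2010). Detecting simultaneous changepoints in multiple sequences. *Biometrika* **97**, 631–645.
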